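# RIS: Reflected Incremental Subgradients for Optimal Deterministic Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic method for minimizing a sum of $M$ nonsmooth convex losses that contacts one worker per iteration. Suppose each loss is $(G/M)$-Lipschitz and a minimizer lies within distance $R$ of the initial point. After $T$ subgradient evaluations, taken in cyclic order or in any other order within each pass, the error is at most
$$GR\Big(\frac1{\sqrt T}+\frac MT\Big).$$
To our knowledge, the best previous deterministic guarantee was of order $GR\sqrt{M/T}$. The method keeps one auxiliary point per worker and reflects it twice per pass, so we call it **R**eflected **I**ncremental **S**ubgradient (**RIS**). With $\nu=GR/\epsilon$, we show that: i) the deterministic subgradient complexity of convex finite sums in high dimension is $\Theta(\nu^2+M\nu)$; ii) with unequal Lipschitz constants and a separate budget for each worker, RIS is optimal up to a factor $O(\log M)$; and iii) a worker-side trigger lowers the number of uploads to a nearly optimal $O(\nu^2+M\log M)$, while the number of evaluations stays optimal. Strongly convex and weakly convex losses are also covered.

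## 1 Introduction

A server and a set $\mathcal M=\{1,\dots,M\}$ of $M\ge2$ workers wish to solve
$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=\sum_{m\in\mathcal M}\mathcal L_m(\theta),\tag{1}$$
where $\Theta\subseteq\mathbb R^d$ is closed and convex. Worker $m$ holds a convex $G_m$-Lipschitz loss $\mathcal L_m$ that need not be differentiable, such as a hinge, absolute or quantile loss. Let $G:=\sum_mG_m$, let $R$ bound the initial distance to a minimizer, and let $\nu:=GR/\epsilon\ge1$ for a target error $\epsilon$.

In a *call*, the server sends a point to one worker, which evaluates its loss and a subgradient there. If the worker replies, the reply is an *upload*. The batch subgradient method takes $\nu^2$ iterations, each with $M$ calls and $M$ uploads.

Chen, Giannakis, Sun and Yin (2018) sought a deterministic method that keeps the iteration complexity of the batch method but hears from only a few workers per iteration. Their lazily aggregated gradient (LAG) method treats smooth losses. Its proved savings reach a factor of order $M$ only when the smoothness constants are very unequal. They left open both a broader guarantee and the nonsmooth case.

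For smooth losses with equal constants, no deterministic method improves substantially on the number of calls made by accelerated batch gradient descent (Woodworth and Srebro, 2016). **Our goal** is to determine what can be saved for nonsmooth losses. We find that the whole factor $M$ can be saved once $\epsilon\le GR/M$, with no heterogeneity and no randomness.

### 1.1 Prior art

**Incremental methods and oracle complexity.** Nedić and Bertsekas (2001) analyzed the incremental subgradient method. Their bounds give $O(M\nu^2)$ calls in cyclic order and $O(\nu^2)$ calls with independent sampling. This gap is a standard argument for randomization. Even with random reshuffling, the error after $K$ passes is of order $GR/(M^{1/4}\sqrt K)$ (Koren et al., 2022).

Two deterministic lower bounds are known: $\Omega(\nu^2)$ (Nemirovski and Yudin, 1983) and $\Omega(M\nu)$ (Woodworth and Srebro, 2016). The latter authors match their bound when each call may evaluate a proximal operator. With subgradients alone, we know of no dimension-free deterministic upper bound below $O(M\nu^2)$. For smooth losses and randomized methods, unequal constants are treated by Wang and Zhang (2022).

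**Communication-efficient learning.** Lazy aggregation has been combined with quantization (Sun et al., 2019) and with error feedback (Richtárik et al., 2022), in both cases for smooth losses. For nonsmooth losses, communication sliding (Lan, Lee and Zhou, 2020) uses local steps to reach $O(M\nu)$ messages, but it still evaluates $O(M\nu^2)$ subgradients.

**Ideas we build on.** Eichner et al. (2019) observed that cyclic data permit the rate $1/\sqrt T$ if each component may keep its own model. Our analysis starts from their observation and makes those models agree. Reflections are classical in Peaceman–Rachford splitting (Lions and Mercier, 1979), and Finito (Defazio, Caetano and Domke, 2014) also stores one point per component. Our worker-side variant combines the protocol of LAG with a correction step like that of SAGA (Defazio, Bach and Lacoste-Julien, 2014).

### 1.2 Our contributions

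The incremental subgradient method updates $a\leftarrow\Pi(a-\eta\nabla\mathcal L_m(a))$ for each worker in turn. RIS adds an *anchor* $c_m\in\mathbb R^d$ for each worker. In its simplest form, round $k$ visits every worker once and performs

**RIS worker step**
$$z=\Pi\Big(\frac{a+\gamma c_m}{1+\gamma}\Big),\qquad c_m\leftarrow2z-c_m,\qquad a\leftarrow z-\eta\nabla\mathcal L_m(z).\tag{2}$$

The round closes with a step that needs no communication:

**RIS server step**
$$\theta^k=\Pi\Big(\frac{a+\gamma\sum_mc_m}{1+\gamma M}\Big),\qquad c_m\leftarrow2\theta^k-c_m\ \ \forall m,\qquad a\leftarrow\theta^k.\tag{3}$$

All vectors start at $\theta^0$. For $K$ rounds, take $T=MK$, $\gamma=1/\sqrt T$ and $\eta=MR/(G\sqrt T)$. The average of $\theta^1,\dots,\theta^K$ then satisfies the bound in the abstract.

Following the division made in LAG, we develop two variants.

**RIS-PS:** the parameter server calls each worker at its own prescribed rate, and every call is answered.

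**RIS-WK:** a called worker answers only if the server's stored linear model of its loss has become inaccurate.

| Method | Deterministic | Subgradient evaluations | Uploads |
|---|---|---|---|
| Batch or cyclic subgradient | yes | $M\nu^2$ | $M\nu^2$ |
| Independent sampling | no | $\nu^2$ | $\nu^2$ |
| **RIS-PS** | yes | $\nu^2+M\nu$ | $\nu^2+M\nu$ |
| **RIS-WK** | yes | $\nu^2+M\nu$ | $\nu^2+M\log M$ |
| Lower bound | yes | $\nu^2+M\nu$ | $\nu^2+M$ |

*Table 1: Orders of complexity for $G_m=G/M$, when workers evaluate their losses only at points sent by the server.*

**Notation.** The norm is Euclidean, $\Pi$ is the projection onto $\Theta$, and $\nabla\mathcal L_m$ is the subgradient returned by the oracle. The *tangent* of $\mathcal L_m$ at $z$ is the affine function $\mathcal L_m(z)+\langle\nabla\mathcal L_m(z),\cdot-z\rangle$.

## 2 RIS: Reflected Incremental Subgradient Approach

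We first locate the loss of the factor $M$ in the usual analysis. Run the plain incremental method for $K$ passes with $G_m=G/M$, and let $\bar z_m$ be the average of the points sent to worker $m$. The standard regret bound gives
$$\sum_m\mathcal L_m(\bar z_m)-\mathcal L(\theta^*)\le\frac{R^2}{2\eta K}+\frac{\eta G^2}{2M}.$$
This is as good as independent sampling, but it concerns $M$ different models. They can be $\eta G$ apart, so replacing them by one model can cost $\eta G^2$. That is of order $M$ times the last term.

Anchors remove this cost because two point reflections compose to a translation. Reflecting $c$ through $z$ and then through $z'$ gives
$$c\ \longmapsto\ c+2(z'-z).\tag{4}$$
Under (2)–(3), the total displacement of $c_m$ is therefore $2K$ times the difference between the server's average and $\bar z_m$. If the anchors stay at distance $O(R)$, all the averages agree to within $O(R/K)$.

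It remains to control the anchors without harming the regret bound. For anchors $c_i$ with weights $w_i>0$ and an index set $\mathcal A$, define the operation $\mathrm{Reflect}(\mathcal A)$ by
$$z=\Pi\Big(\frac{a+2\sum_{i\in\mathcal A}w_ic_i}{1+2\sum_{i\in\mathcal A}w_i}\Big),\qquad a\leftarrow z,\qquad c_i\leftarrow2z-c_i\ \ \forall i\in\mathcal A.\tag{5}$$
The operation returns $z$.

**Lemma 1 (descent under reflection).** *For every $\theta\in\Theta$, operation (5) does not increase $\|a-\theta\|^2+\sum_iw_i\|c_i-\theta\|^2$.*

All lemmas and theorems are proved in the appendices.

**Lazy schedules.** A worker with small $G_m$ should be called less often. Give worker $m$ a *period* $P_m$, which is a power of two dividing $K$. The worker is called once in each of the blocks of rounds $\{1,\dots,P_m\},\{P_m+1,\dots,2P_m\},\dots$, for a total of $N_m:=K/P_m$ calls.

To connect different periods, add a *level anchor* $c_{[j]}$ with period $P_{[j]}:=2^j$ for each integer $j\ge0$ with $2^j<\max_mP_m$. Given a stepsize $\alpha>0$, set
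$$\beta_m:=\frac{G_m}{2N_m},\qquad\beta_{[j]}:=\frac{2^j}{2K}\sum_{m:P_m>2^j}G_m,\qquad w_i:=\frac{\alpha\beta_i}R.\tag{6}$$
The index $i$ always ranges over both kinds of anchors.

> **Algorithm 1 (RIS)**
>
> Initialize $a=\theta^0\in\Theta$ and $c_i=\theta^0$ for all $i$. For $k=1,\dots,K$:
>
> 1. For each worker $m$ called in round $k$, in any order: set $z=\mathrm{Reflect}(\{m\})$, send $z$ to worker $m$, and update $a$ by (7) or (9).
> 2. Set $\theta^k=\mathrm{Reflect}(\{i:P_i\text{ divides }k\})$.
>
> Output $\bar\theta=\frac1K\sum_{k=1}^K\theta^k$.

**RIS-PS update.** The worker uploads its subgradient, and the server sets
$$a\leftarrow z-\frac\alpha{N_m}\nabla\mathcal L_m(z).\tag{7}$$

**RIS-WK condition and update.** The server and worker $m$ share an affine function $\ell_m\le\mathcal L_m$ on $\Theta$, with $\|\nabla\ell_m\|\le G_m$. The worker stays silent if
$$\mathcal L_m(z)-\ell_m(z)\le\tau_m,\tag{8}$$
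and then $\ell_m^+:=\ell_m$. Otherwise it uploads its tangent at $z$, which becomes $\ell_m^+$. In both cases,
$$a\leftarrow z-\frac\alpha{N_m}\nabla\ell_m^+-s_m\big(\nabla\ell_m^+-\nabla\ell_m\big),\qquad\ell_m\leftarrow\ell_m^+.\tag{9}$$
The constants $\tau_m$ and $s_m$ are specified in Section 3.2.

**R1)** RIS stores $O(M+\log K)$ vectors. If some period equals one, the server's amortized work per call is $O(d)$ operations and at most two projections.

**R2)** The round in which a worker is called within its block, and the order of calls within a round, may be chosen by an adversary who sees the whole run.

## 3 Iteration and communication complexity

**Assumption 1.** *Each $\mathcal L_m$ is convex on $\Theta$. At every point of $\Theta$, its oracle returns a subgradient of norm at most $G_m$, where $G_m>0$.*

**Assumption 2.** *Problem (1) has a minimizer $\theta^*$ with $\|\theta^0-\theta^*\|\le R$.*

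Assumption 1 implies that $\mathcal L_m$ is $G_m$-Lipschitz on $\Theta$. Our **Lyapunov function** is
$$\mathbb V:=\|a-\theta^*\|^2+\sum_iw_i\|c_i-\theta^*\|^2.$$
Let $z_{m,1},\dots,z_{m,N_m}$ be the points sent to worker $m$, and define
$$A:=\sum_m\frac1{N_m}\sum_{n=1}^{N_m}\mathcal L_m(z_{m,n}),\qquad\sigma^2:=\sum_m\frac{G_m^2}{N_m},\qquad B:=\sum_i\beta_i=\sum_m\frac{G_m(2P_m-1)}{2K}.$$
The next lemma passes from the workers' separate query points to a single model.

**Lemma 2 (consensus).** *Under Assumptions 1 and 2, Algorithm 1 with either update satisfies*
$$\mathcal L(\bar\theta)\le A+\frac{\mathbb V^{\rm end}-\mathbb V^{\rm start}}{2\alpha}+\frac{R^2}{2\alpha}+2BR.\tag{10}$$

### 3.1 Convergence in convex case

**Theorem 1 (convex case).** *Under Assumptions 1 and 2, RIS-PS with $\alpha=R/\sigma$ satisfies*
$$\mathcal L(\bar\theta)-\mathcal L(\theta^*)\le R\sigma+2BR\le R\sqrt{\sum_m\frac{G_m^2}{N_m}}+2R\sum_m\frac{G_m}{N_m}.\tag{11}$$
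*In particular, if $G_m=G/M$ and all periods equal one, then after $T=MK$ calls,*
$$\boxed{\ \mathcal L(\bar\theta)-\mathcal L(\theta^*)\le GR\Big(\frac1{\sqrt T}+\frac MT\Big).\ }\tag{12}$$

The batch method guarantees $GR/\sqrt T$ after $T$ iterations, which take $MT$ calls. For $T\gg M^2$, RIS matches this with $T$ calls, including the leading constant.

To choose the periods, define the **heterogeneity constant**
$$H:=\Big(\sum_m\sqrt{G_m}\Big)^2\in[G,\,MG].$$

**Proposition 1 (communication complexity).** *Let $N_m$ be the smallest power of two that is at least*
$$\max\Big\{1,\ \frac{4G_mGR^2}{\epsilon^2},\ \frac{4R\sqrt{G_mH}}\epsilon\Big\},\tag{13}$$
*and let $K=\max_mN_m$. Then $R\sigma\le\epsilon/2$ and $2BR\le\epsilon/2$. Under Assumptions 1 and 2, RIS-PS therefore reaches error $\epsilon$, and its number of calls is at most*
$$M+8\nu^2+\frac{8HR}\epsilon\ \le\ 8\nu^2+9M\nu.$$

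**Example.** If $G_m\propto m^{-2}$, then $H=O(G\log^2M)$. RIS-PS then needs $O(M+\nu^2)$ calls at every accuracy, against $M\nu^2$ for the batch method.

### 3.2 Communication with worker-side triggers

When $M>\nu$, the term $M\nu$ dominates. It cannot be removed from the number of calls, but most of those calls can go unanswered.

Replace each $G_m$ by $\max\{G_m,G/M\}$. This at most doubles $G$, so we may assume $G_m\ge G/(2M)$. A *stage with tolerance $\delta$* runs Algorithm 1 from $\theta^0$ with update (9). It uses the budgets (13) for accuracy $\delta$, and the parameters
$$\alpha=\frac{R^2}\delta,\qquad\tau_m=\frac{\delta G_m}G,\qquad Q=M+\frac{G^2R^2}{\delta^2},\qquad s_m=\frac{R^2}{8Q\tau_m}.\tag{14}$$
Let $\bar\ell_m$ be the average of the $N_m$ functions $\ell_m^+$ used during the stage. Both the server and worker $m$ know it.

**Lemma 3 (lazy communication).** *Under Assumptions 1 and 2, suppose a stage starts with $D:=\mathcal L(\theta^*)-\sum_m\ell_m(\theta^*)$ and makes $U$ uploads. Then*
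$$\mathcal L(\bar\theta)-\sum_m\bar\ell_m(\theta^*)+\frac{\delta U}{16Q}\le\frac{9\delta+D}4.\tag{15}$$

RIS-WK first collects all tangents at $\theta^0$. It then runs stages with $\delta=GR,\ GR/2,\ GR/4,\dots$, starting each later stage from the functions $\bar\ell_m$ of the preceding one. It stops after the first stage with $9\delta/2\le\epsilon$.

**Theorem 2 (worker-side triggers).** *Under Assumptions 1 and 2, RIS-WK reaches error $\epsilon$ with $O(\nu^2+M\nu)$ calls and $O(\nu^2+M\log M)$ uploads.*

### 3.3 Convergence in strongly convex and nonconvex cases

Two standard reductions extend the saving: restarts, and the inexact proximal point scheme used by Davis and Grimmer (2019).

**Theorem 3 (strongly convex case).** *Suppose Assumption 1 holds and $\mathcal L$ is $\mu$-strongly convex on $\Theta$. Then restarted RIS-PS reaches error $\epsilon$ with*
$$O\Big(\frac{G^2}{\mu\epsilon}+\frac{MG}{\sqrt{\mu\epsilon}}\Big)\ \text{calls}.$$

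For the nonconvex case, let each $\mathcal L_m$ be $G_m$-Lipschitz with subgradients of norm at most $G_m$, and let $\mathcal L_m+\frac{\rho_m}2\|\cdot\|^2$ be convex for some $\rho_m>0$. Put $\rho=\sum_m\rho_m$ and
$$p(\theta):=\arg\min_{x\in\Theta}\ \mathcal L(x)+\rho\|x-\theta\|^2.$$
Call $\theta$ *$\epsilon$-stationary* if $2\rho\|\theta-p(\theta)\|\le\epsilon$. This is the usual Moreau envelope criterion.

**Theorem 4 (nonconvex case).** *If $\mathcal L(\theta^0)-\inf_\Theta\mathcal L\le\Delta$, a deterministic method generates an $\epsilon$-stationary iterate within*
$$O\Big(\frac{\rho\Delta G^2}{\epsilon^4}+\frac{M\rho\Delta G}{\epsilon^3}\Big)\ \text{calls}.$$

The first term equals the bound of Davis and Drusvyatskiy (2019) for the stochastic subgradient method.

## 4 Lower bounds

In Theorems 5 and 6, $\Theta$ is the ball of radius $R$ about $\theta^0=0$, and the rule that selects subgradients is part of the instance. A deterministic server may choose each worker, each point and its output in $\Theta$ as arbitrary functions of the transcript. No span restriction is imposed.

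**Theorem 5 (separate budgets).** *Fix integers $N_m\ge1$ and let $d$ be large enough. The worst-case error $E$ of any deterministic method that calls each worker $m$ at most $N_m$ times satisfies*
$$E\ge R\sqrt{\sum_m\frac{G_m^2}{N_m+1}}\qquad\text{and}\qquad E\ge\frac R{20n}\sum_{m:N_m\le n}G_m\quad\text{for all integers }n\ge1.\tag{16}$$
*Consequently, the guarantee $R\sigma+2BR$ of Theorem 1 is always $O(\log M)\,E$. It is at most $22E$ if all periods equal one, and it is $(1+o(1))E$ as $\sum_m1/N_m\to0$.*

For uploads, we let a called worker use the transcript and all its past oracle answers to decide whether to reply. Its message may be arbitrary, and its silence may also carry information.

**Theorem 6 (uploads).** *Let $G_m=G/M$ and $\epsilon<GR/2$. Suppose a deterministic protocol guarantees error $\epsilon$ with at most $T$ calls in dimension $d\ge2^{T+2}$. Then it makes at least $\max\{\nu^2-1,\ M/4\}$ uploads on some instance.*

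Now take $G_m=G/M$ and unrestricted dimension. Woodworth and Srebro (2016, Theorems 1 and 2) prove that deterministic methods need $\Omega(M\nu)$ calls when $\epsilon<GR/12$. In the strongly convex case they prove $\Omega(MG/\sqrt{\mu\epsilon})$ when $\epsilon<G^2/(288\mu)$. Giving all workers the same loss yields the single-function bounds $\Omega(\nu^2)$ and $\Omega(G^2/(\mu\epsilon))$ of Nemirovski and Yudin (1983). Proposition 1 and Theorem 3 match these bounds.

**Corollary 1.** *In these accuracy ranges, the deterministic subgradient complexity of (1) is*
$$\Theta\Big(\frac{G^2R^2}{\epsilon^2}+\frac{MGR}\epsilon\Big)\ \text{(convex)},\qquad\Theta\Big(\frac{G^2}{\mu\epsilon}+\frac{MG}{\sqrt{\mu\epsilon}}\Big)\ \text{(strongly convex)}.$$

When $M\le\nu$, a fixed cyclic order thus matches independent sampling. When $M\ge\nu$, subgradients match the best deterministic use of proximal oracles, since the bound $\Omega(M\nu)$ also holds for those oracles.

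## 5 Conclusions

For nonsmooth convex losses, the factor $M$ between the classical cyclic and randomized guarantees can be removed from the leading term. Reflected anchors attain the optimal deterministic number of subgradient evaluations, and a LAG-type trigger makes the number of uploads nearly optimal at the same time.

Two factors of $\log M$ remain: one for arbitrary unequal budgets, and one in the upload bound. The argument uses Euclidean geometry, and Theorem 6 needs exponentially large dimension. We have not tested the method numerically.

## A Proof of Lemma 1

We use the identities
$$\|a-\theta\|^2-\|z-\theta\|^2=\|a-z\|^2+2\langle a-z,z-\theta\rangle,$$
$$\|c_i-\theta\|^2-\|2z-c_i-\theta\|^2=4\langle c_i-z,z-\theta\rangle.$$
They show that the quantity in the lemma decreases by
$$\|a-z\|^2+2\Big\langle a-z+2\sum_{i\in\mathcal A}w_i(c_i-z),\ z-\theta\Big\rangle.$$
Let $y$ be the point projected in (5). The inner product equals $(1+2\sum_{i\in\mathcal A}w_i)\langle y-z,z-\theta\rangle$. It is nonnegative because $z=\Pi(y)$ and $\theta\in\Theta$. ∎

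## B Proof of Lemma 2

Here $c_i$ denotes the final position of anchor $i$. Let $X_j$ be the average of $\theta^k$ over the multiples $k$ of $2^j$ in $\{1,\dots,K\}$, so that $X_0=\bar\theta$. Write $P_m=2^{j_m}$ and $\bar z_m=N_m^{-1}\sum_nz_{m,n}$.

Anchor $m$ is reflected through $z_{m,1},\theta^{P_m},z_{m,2},\theta^{2P_m},\dots$, in that order. By (4),
$$c_m-\theta^0=2N_m\,(X_{j_m}-\bar z_m).$$
Anchor $[j]$ is reflected through $\theta^k$ at the odd and even multiples of $2^j$ alternately, and $2^{j+1}$ divides $K$. The sum over the even multiples is $K2^{-j-1}X_{j+1}$, and the sum over all multiples is $K2^{-j}X_j$. Hence (4) gives
$$c_{[j]}-\theta^0=\frac{2K}{2^j}(X_{j+1}-X_j).$$
It follows that
$$\|\bar\theta-\bar z_m\|\le\frac{\|c_m-\theta^0\|}{2N_m}+\sum_{j<j_m}\frac{2^j}{2K}\|c_{[j]}-\theta^0\|.$$
Lipschitz continuity, Jensen's inequality and (6) now yield
$$\mathcal L(\bar\theta)\le\sum_m\mathcal L_m(\bar z_m)+\sum_mG_m\|\bar\theta-\bar z_m\|\le A+\sum_i\beta_i\|c_i-\theta^0\|.$$
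Moreover,
$$\|c_i-\theta^0\|\le R+\|c_i-\theta^*\|\le\frac{3R}2+\frac{\|c_i-\theta^*\|^2}{2R}.$$
Since $\beta_i/R=w_i/\alpha$, we obtain $\mathcal L(\bar\theta)\le A+\frac32BR+\mathbb V^{\rm end}/(2\alpha)$. Finally, $\mathbb V^{\rm start}\le R^2+\alpha BR$, which gives (10). ∎

## C Proof of Theorem 1

Reflections do not increase $\mathbb V$, by Lemma 1. Just before update (7) we have $a=z$, so that update changes $\mathbb V$ by
$$-\frac{2\alpha}{N_m}\langle\nabla\mathcal L_m(z),z-\theta^*\rangle+\frac{\alpha^2}{N_m^2}\|\nabla\mathcal L_m(z)\|^2\le-\frac{2\alpha}{N_m}\big(\mathcal L_m(z)-\mathcal L_m(\theta^*)\big)+\frac{\alpha^2G_m^2}{N_m^2}.$$
Summing over all calls,
$$\mathbb V^{\rm end}-\mathbb V^{\rm start}\le-2\alpha\big(A-\mathcal L(\theta^*)\big)+\alpha^2\sigma^2.$$
Substituting in (10),
$$\mathcal L(\bar\theta)-\mathcal L(\theta^*)\le\frac{\alpha\sigma^2}2+\frac{R^2}{2\alpha}+2BR.$$
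Taking $\alpha=R/\sigma$ and using $B\le\sum_mG_m/N_m$ proves (11). In the uniform case, $\sigma=G/\sqrt T$ and $2B=G/K=GM/T$, which proves (12). In that case $2w_m=1/\sqrt T$ and $\alpha/K=MR/(G\sqrt T)$, so Algorithm 1 is exactly (2)–(3). ∎

## D Proof of Proposition 1

The second and third entries of (13) give, respectively,
$$\sigma^2\le\sum_m\frac{G_m\epsilon^2}{4GR^2}=\frac{\epsilon^2}{4R^2},\qquad B\le\sum_m\frac{G_m}{N_m}\le\frac\epsilon{4R}\sum_m\sqrt{\frac{G_m}H}=\frac\epsilon{4R}.$$
Also, $N_m\le1+8G_mGR^2/\epsilon^2+8R\sqrt{G_mH}/\epsilon$. Summing over $m$ and using $H\le MG$ and $\nu\ge1$ bounds the number of calls. ∎

## E Proof of Lemma 3

Let $D_m:=\mathcal L_m(\theta^*)-\ell_m(\theta^*)\ge0$ for the currently stored $\ell_m$, and let
$$\Psi:=\mathbb V+2\sum_ms_mD_m.$$
Reflections do not increase $\Psi$.

Consider update (9). Put $e=\ell_m^+-\ell_m$, and let $\chi\in\{0,1\}$ indicate an upload. The update changes $\mathbb V$ by
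$$-\frac{2\alpha}{N_m}\big(\ell_m^+(z)-\ell_m^+(\theta^*)\big)-2s_m\big(e(z)-e(\theta^*)\big)+\Big\|\frac\alpha{N_m}\nabla\ell_m^++s_m\nabla e\Big\|^2.$$
It changes $2s_mD_m$ by $-2s_me(\theta^*)$, so the terms in $e(\theta^*)$ cancel.

By (8), $\ell_m^+(z)\ge\mathcal L_m(z)-\tau_m$ and $e(z)\ge\chi\tau_m$. The squared norm is at most $2\alpha^2G_m^2/N_m^2+8\chi s_m^2G_m^2$. Since $Q\ge G^2R^2/\delta^2$, the choices (14) give $8s_mG_m^2\le\tau_m$. They also give $s_m\tau_m=R^2/(8Q)$. Thus $\Psi$ changes by at most
$$-\frac{2\alpha}{N_m}\big(\mathcal L_m(z)-\tau_m-\ell_m^+(\theta^*)\big)+\frac{2\alpha^2G_m^2}{N_m^2}-\frac{\chi R^2}{8Q}.$$

Sum over all calls and divide by $2\alpha$. We use $\sum_m\tau_m=\delta$, the nonnegativity of the final $D_m$, and $s_m/\alpha=G/(8QG_m)\le1/4$. The result is
$$A+\frac{\mathbb V^{\rm end}-\mathbb V^{\rm start}}{2\alpha}\le\sum_m\bar\ell_m(\theta^*)+\delta+\alpha\sigma^2-\frac{\delta U}{16Q}+\frac D4.$$
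Proposition 1 gives $\alpha\sigma^2\le\delta/4$ and $2BR\le\delta/2$, while $R^2/(2\alpha)=\delta/2$. Substituting in (10) proves (15). ∎

## F Proof of Theorem 2

Each $\bar\ell_m$ is an affine minorant of $\mathcal L_m$ whose slope has norm at most $G_m$. It is therefore a valid input to the next stage.

We show by induction that every stage starts with $D\le9\delta$. For the first stage, $D\le2GR=2\delta$. If $D\le9\delta$, then (15) gives
$$\big[\mathcal L(\bar\theta)-\mathcal L(\theta^*)\big]+\Big[\mathcal L(\theta^*)-\sum_m\bar\ell_m(\theta^*)\Big]+\frac{\delta U}{16Q}\le\frac{9\delta}2.$$
All three terms are nonnegative. So the error is at most $9\delta/2$, the next stage starts with $D\le9(\delta/2)$, and $U\le72Q$.

Stage $j\ge0$ has $\delta=2^{-j}GR$. It makes at most $72(M+4^j)$ uploads and at most $8\cdot4^j+9M2^j$ calls. The last stage has $2^j<9\nu$, so the calls sum to $O(\nu^2+M\nu)$. The initial tangents and the stages with $4^j\le M$ contribute $O(M\log M)$ uploads. The remaining stages contribute $O(\nu^2)$. ∎

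## G Proof of Theorem 3

For $\theta\in\Theta$,
$$\frac\mu2\|\theta-\theta^*\|^2\le\mathcal L(\theta)-\mathcal L(\theta^*)\le G\|\theta-\theta^*\|.$$
Hence the initial error is at most $\delta_0=2G^2/\mu$.

From a point with error at most $\delta\le\delta_0$, apply Proposition 1 with $R=\sqrt{2\delta/\mu}$ and target $\delta/2$. For this run $\nu=2\sqrt2\,G/\sqrt{\mu\delta}\ge2$, so it takes $O\big(G^2/(\mu\delta)+MG/\sqrt{\mu\delta}\big)$ calls. Summing over $\delta=\delta_0,\delta_0/2,\dots$ while $\delta>\epsilon$ proves the claim. ∎

## H Proof of Theorem 4

Given an iterate $\theta$, set
$$\Phi(x)=\sum_m\big(\mathcal L_m(x)+\rho_m\|x-\theta\|^2\big).$$
Its summands are convex, and $\Phi$ is $\rho$-strongly convex. From $\Phi(p(\theta))\le\Phi(\theta)$ and Lipschitz continuity, $\|p(\theta)-\theta\|\le G/\rho$. On the part of $\Theta$ within this distance of $\theta$, the subgradient bounds of the summands add up to at most $3G$.

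Theorem 3 therefore finds $\theta^+$ with $\Phi(\theta^+)\le\Phi(p(\theta))+\epsilon^2/(16\rho)$ in $O(G^2/\epsilon^2+MG/\epsilon)$ calls. By strong convexity,
$$\mathcal L(\theta^+)\le\Phi(\theta^+)\le\mathcal L(\theta)-\frac\rho2\|\theta-p(\theta)\|^2+\frac{\epsilon^2}{16\rho}.$$
If $\theta$ is not $\epsilon$-stationary, this step lowers $\mathcal L$ by more than $\epsilon^2/(16\rho)$. At most $16\rho\Delta/\epsilon^2$ steps can thus precede the first $\epsilon$-stationary iterate. ∎

## I Proof of Theorem 5

The two constructions are weighted versions of those of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

**First bound.** Let $\mathcal L_m(\theta)=G_m\max_{n\le N_m+1}\langle v_{m,n},\theta\rangle$, where the oracle uses the first maximizing index. At the $n$th call to worker $m$, choose the unit vector $v_{m,n}$ orthogonal to all earlier vectors and all query points so far, including the current one. At the end, choose the remaining vectors in the same way, orthogonal also to the output. Later vectors never affect earlier answers.

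The output has value at least zero. Put $\tilde\sigma^2=\sum_mG_m^2/(N_m+1)$. The point
$$-\frac R{\tilde\sigma}\sum_m\frac{G_m}{N_m+1}\sum_nv_{m,n}$$
has norm $R$ and value $-R\tilde\sigma$. Hence $E\ge R\tilde\sigma$.

**Second bound.** Let $\mathcal S=\{m:N_m\le n\}$, which we may assume nonempty, and let $\Gamma_n=\sum_{m\in\mathcal S}G_m$. If some $m\in\mathcal S$ has $G_m\ge\Gamma_n/4$, the first bound gives $E\ge R\Gamma_n/(4\sqrt{n+1})$, which suffices.

Otherwise, assign weight $G_m$ to each call to a worker $m\in\mathcal S$. Divide the run into phases, closing a phase when its weight reaches $\Gamma_n/4$. Every phase has weight below $\Gamma_n/2$, and at most $4n$ phases close. Pad with empty phases to obtain $q=4n+1$ phases.

At the end of phase $r$, choose a unit vector $v_r$ orthogonal to the earlier vectors and all queries so far. Choose $v_q$ orthogonal to the output as well. Put $x_0=R/\sqrt q$ and $x_r=\langle v_r,\theta\rangle$ for $r\ge1$. Workers outside $\mathcal S$ receive the zero loss, and $m\in\mathcal S$ receives
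$$\mathcal L_m(\theta)=\frac{G_m}{2\sqrt q}\sum_{r:\ m\text{ is not called in phase }r}|x_{r-1}-x_r|.$$
The oracle uses $\operatorname{sign}(0)=0$, and its subgradients have norm at most $G_m$. When $m$ is called in phase $r$, term $r$ is absent and all later terms vanish. The answer therefore depends only on earlier phases, so the construction is consistent.

The objective is zero at $Rq^{-1/2}\sum_rv_r$. Each term is held by workers of total weight at least $\Gamma_n/2$, and the output has $x_q=0$. By the triangle inequality, its value is at least $\Gamma_nR/(4q)\ge\Gamma_nR/(20n)$.

**Comparison with Theorem 1.** The first bound gives $R\sigma\le\sqrt2E$. If all periods equal one, the second gives $2BR=GR/K\le20E$.

In general, Cauchy–Schwarz gives $\sum_{m:N_m>M}G_m/N_m\le\sigma$. Summation by parts gives
$$\sum_{m:N_m\le M}\frac{G_m}{N_m}=\frac{\Gamma_M}M+\sum_{n=1}^{M-1}\frac{\Gamma_n}{n(n+1)}\le\frac{20E}R(1+\log M).$$
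Together these prove the $O(\log M)$ claim.

Finally, let $\zeta=\sum_m1/N_m$. Then $B\le\sigma\sqrt\zeta$ and $\sigma\le\tilde\sigma\sqrt{1+\zeta}$, so $R\sigma+2BR\le(1+2\sqrt\zeta)\sqrt{1+\zeta}\,E$. ∎

## J Proof of Theorem 6

Call a set of unit vectors *$q$-large* if it meets every linear subspace of codimension at most $q$. We use three facts.

- The unit sphere is $(d-1)$-large.
- Intersecting a $q$-large set with $x^\perp$ leaves it $(q-1)$-large.
- If a $2q$-large set is split in two, one part is $q$-large. Otherwise each part misses a subspace of codimension at most $q$, and the whole set misses their intersection.

The adversary keeps a set $\mathcal C$ of candidate vectors, initially the sphere. In both instances below, a called worker's oracle answers depend on at most one vector that is not yet fixed. At each call, the adversary does the following.

1. It keeps only the candidates orthogonal to the query point.
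2. If the worker's answers involve an unfixed vector, it splits $\mathcal C$ according to whether the worker would upload with that vector equal to the candidate. It keeps a large part.
3. If that part causes an upload, it fixes the vector to be any $v\in\mathcal C$ and keeps only the candidates orthogonal to $v$.

By induction, the transcript is the same for every choice of the unfixed vectors from $\mathcal C$. One call turns a $(2q+3)$-large set into a $q$-large set. Since $d\ge2^{T+2}$, the final set is $1$-large. It therefore contains a vector $v^*$ orthogonal to the output.

**First instance.** Every worker holds $(G/M)\max_j\langle v_j,\theta\rangle$, and the oracle uses the first maximizing index. After $u$ uploads, the vectors $v_1,\dots,v_u$ are fixed. All candidates are orthogonal to all queries so far, so the only unfixed vector that affects the answers is $v_{u+1}$.

If the run ends with $u$ uploads, let $v_{u+1}=v^*$ be the last vector. The output has value at least zero, while the minimum is $-GR/\sqrt{u+1}$. Hence $u\ge\nu^2-1$.

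**Second instance.** Worker $m$ holds $(G/M)\langle v_m,\theta\rangle$, and $v_m$ is fixed at its first upload. All workers that never upload receive $v^*$.

Suppose $u$ workers upload. Their vectors are orthonormal and orthogonal to $v^*$. The output has value at least $-GR\sqrt u/M$, whereas $-Rv^*$ has value $-GR(M-u)/M$. If $u\le M/4$, the error is at least $GR(M-2u)/M\ge GR/2>\epsilon$. Hence $u>M/4$. ∎
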